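\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\tm}{t_{\rm mix}}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hD}{\hat D}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osp}{\textsc{Osp}}
\newcommand{\obf}{\textsc{Obf}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{\Large\bf Regret Bounds for Reinforcement Learning\\ via a One-Step Exponential Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We give a short, elementary proof that regret $4\log(8T^2/\delta)\sqrt{\tm SAT}$ is achievable with probability $1-\delta$ in uniformly ergodic Markov decision processes with $S$ states, $A$ actions, and mixing time $\tm$, once the horizon $T$ exceeds an explicit threshold. Ortner stated this bound for his algorithm \osp. We obtain the same constant from the same inputs, with a smaller threshold, but for a different optimistic algorithm. A change of algorithm is necessary: we show that the bound is false for \osp.
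\end{abstract}

\section{Introduction}

For Markov decision processes (MDPs) with $S$ states, $A$ actions, and diameter $d$, Jaksch, Ortner, and Auer~\cite{ucrl} placed the minimax regret after $T$ steps between $\Omega(\sqrt{dSAT})$ and $\tilde O(dS\sqrt{AT})$. To remove the extra factor $\sqrt S$ in uniformly ergodic MDPs, Ortner~\cite{ortner} proposed the algorithm \osp, which treats policies as bandit arms. His Theorem~1 states that with probability at least $1-\delta$ its regret satisfies
\begin{equation}\label{eq:claim}
 R_T\le 4\log\big(\tfrac{8T^2}{\delta}\big)\sqrt{\tm SAT}
 \quad\text{if}\quad
 T\ge S^3A\Big(\tfrac{152\,\tm\log(8T^2/\delta)}{\mu_{\min}^2}\Big)^2,
\end{equation}
where $\tm$ is the mixing time and $\mu_{\min}$ is the smallest positive stationary probability under any policy. The argument draws on Paulin's concentration theory for Markov chains~\cite{paulin}, which rests on Marton couplings and spectral methods.

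Later work reached the rate $\tilde O(\sqrt{HSAT})$ in weakly communicating MDPs with bias span at most $H$. This covers the rate in \eqref{eq:claim}, as one may take $H=2\tm$. Zhang and Ji~\cite{ebf} build confidence sets for bias differences and bootstrap from a weaker regret bound, and Boone and Zhang~\cite{pmevi} give a tractable algorithm. The simplest approach we know is that of Zamir, Zurek, and Chen~\cite{focus}, which attains the rate from $T\approx HS^3A$ on. It passes to a discounted problem, uses clipped value iteration with Bernstein bonuses, and requires separate control of cumulative variances. In return it is efficient and adapts to the variance, which we do not attempt.

In the episodic setting, Lee and Oh~\cite{eqo} showed that empirical variances can be dispensed with. A bonus proportional to $1/n$ after $n$ visits suffices, because the variance term in Freedman's inequality can be separated from the $1/n$ term.
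\medskip

This note contains two results. Theorem~\ref{thm} proves \eqref{eq:claim}, under a weaker condition on $T$, for an algorithm with the same inputs as \osp. The proof uses no Markov chain concentration, no discounting, and no estimates of variances or their sums. Its main tool is a one-step inequality for the function $\theta^{-1}\log(1+\theta f)$, proved by multiplying out two brackets. Beyond textbook inequalities, we only quote the existence of a solution to the optimality equation.

We do not prove \eqref{eq:claim} for \osp\ itself, because that statement is false. Theorem~\ref{thm:osp} gives MDPs with two actions and $\tm=1$ in which \osp\ has regret $\Omega(S\sqrt T)$ at an admissible horizon. The proof of Theorem~\ref{thm} does not depend on this example.

Several ingredients are borrowed. The $1/n$ bonus is that of \cite{eqo}, optimism under a bound on the bias comes from \cite{regal,scal}, and doubling of visit counts from \cite{ucrl}. Concentrating only along the optimal value function, and treating the difference to its estimate as a lower order term, follows \cite{azar,ebf}. To second order, our logarithm is the correction by a squared value function familiar from total variance arguments \cite{azar,eqo}. Kullback--Leibler transportation inequalities were used for regret analysis in \cite{talebi}. Our contributions are the short route through Lemmas~\ref{lem:exp} and~\ref{lem:true}, and the counterexample.

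\section{Setting}

The MDP has a set $\S$ of $S$ states and a set $\A$ of $A$ actions. Taking action $a$ in state $s$ produces an \emph{observation} $(r,s')$, consisting of a reward in $[0,1]$ and the next state. As usual, we regard the observations of each pair $(s,a)$ as an i.i.d.\ sequence drawn in advance, independently across pairs, whose $n$th entry is revealed at the $n$th visit. We write $\E_{s,a}$ for the expectation over one observation and $\hE_{s,a}$ for the average over the first $n$, where $n$ will be clear from the context.

The MDP is \emph{uniformly ergodic} if for each policy $\pi:\S\to\A$, with transition matrix $P_\pi$, all rows of $P_\pi^n$ converge geometrically to one distribution $\mu_\pi$. Transient states are allowed. The mixing time of $\pi$ is the least $n\ge1$ for which all these rows are within total variation distance $\frac14$ of $\mu_\pi$, and $\tm$ is its maximum over $\pi$. With $\rho^*$ the optimal average reward and $r_t$ the reward received at step $t$, the \emph{regret} is
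\[
 R_T:=T\rho^*-\sum_{t=1}^T r_t .
\]
Throughout, $\delta\in(0,1)$, $\|f\|:=\max_s|f(s)|$, and $\spn(f):=\max f-\min f$.

\section{Preliminaries on Bias and Concentration}

For $f:\S\to\mathbb R$ define the \emph{drift}
\[
 Df(s,a):=\E_{s,a}\big[r-\rho^*+f(s')-f(s)\big],
\]
and define $\hD f(s,a)$ in the same way with $\hE_{s,a}$ in place of $\E_{s,a}$.

\subsection{Mixing Times and the Bias}

When every policy has a single recurrent class, the optimality equation
\begin{equation}\label{eq:bellman}
 \max_a Dh(s,a)=0\qquad\text{for all } s
\end{equation}
has a solution $h$, called a \emph{bias function} \cite[Section~8.4]{puterman}. Fix such an $h$ and a policy $\pi^*$ attaining the maxima. The following standard estimate is our only use of mixing.

\begin{lemma}\label{lem:bias}
After adding a constant to $h$, we have $\|h\|\le\tm$.
\end{lemma}
\begin{proof}
Let $P$, $\mathbf r$, and $m$ be the transition matrix, mean reward vector, and mixing time of $\pi^*$. Iterating \eqref{eq:bellman} gives $h=\sum_{i=0}^{m-1}P^i(\mathbf r-\rho^*\mathbf 1)+P^mh$. Any two rows of $P^m$ are within total variation distance $\frac12$. Hence $\spn(h)\le m+\frac12\spn(h)$, so that $\spn(h)\le2\tm$.
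\end{proof}

From now on $h$ is normalized in this way.

\subsection{A One-Step Exponential Inequality}

For $\|f\|\le B$, Hoeffding's lemma applied to $r+f(s')$ has an error term of order $B^2\theta^2$. Bending $f$ slightly reduces this to order $B\theta^2$, which is why the regret scales with $\sqrt{\tm}$.

\begin{lemma}\label{lem:exp}
Let $B\ge1$, $\|f\|\le B$, and $0<|\theta|\le\frac1{11B}$. Put $f_\theta:=\frac1\theta\log(1+\theta f)$. Then $\|f_\theta\|\le1.1B$, and for every pair $(s,a)$,
\[
 \log\E_{s,a}\exp\Big(\theta\big[r-\rho^*+f_\theta(s')-f_\theta(s)\big]\Big)
 \le\frac{\theta\,Df(s,a)}{1+\theta f(s)}+2B\theta^2 .
\]
\end{lemma}
\begin{proof}
For $|x|\le\frac1{11}$ we have $|\log(1+x)|\le1.1|x|$, which gives the first claim, and $e^x\le1+x+0.6x^2$. So with $y:=r-\rho^*\in[-1,1]$,
\[
 e^{\theta[y+f_\theta(s')]}\le(1+\theta y+0.6\theta^2)(1+\theta f(s'))\le1+\theta\big(y+f(s')\big)+1.7B\theta^2 .
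\]
The right side has expectation $1+\theta f(s)+\theta Df(s,a)+1.7B\theta^2$. Divide by $e^{\theta f_\theta(s)}=1+\theta f(s)\ge\frac{10}{11}$ and use $\log z\le z-1$.
\end{proof}

Recall Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

\begin{corollary}\label{cor}
Fix $f$, $\theta$, and $(s,a)$ as in Lemma~\ref{lem:exp}, and let $\ell>0$. With probability at least $1-e^{-\ell}$, for all sample sizes $n\ge1$,
\[
 \theta\,\hD f_\theta(s,a)\le\frac{\theta\,Df(s,a)}{1+\theta f(s)}+2B\theta^2+\frac{\ell}{n}.
\]
\end{corollary}
\begin{proof}
Let $\psi$ be the right side in Lemma~\ref{lem:exp}. Then $\exp\big(n\theta\hD f_\theta(s,a)-n\psi\big)$ is a product of $n$ i.i.d.\ positive factors of mean at most $1$, and Ville's inequality applies.
\end{proof}

\subsection{Concentration of the Empirical Transitions}

For functions that depend on the data we use the classical method of types~\cite[Chapter~11]{cover}.

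\begin{lemma}\label{lem:types}
Fix $(s,a)$ and $x>0$. With probability at least $1-(T+1)^Se^{-x}$, for all sample sizes $1\le n\le T$ and all $w:\S\to(0,\infty)$,
\[
 \hE_{s,a}\log w(s')\le\log\E_{s,a}w(s')+\frac xn .
\]
\end{lemma}
\begin{proof}
Let $p$ and $\hat p$ be the true and the empirical distribution of $s'$. A given count vector $nq$ occurs with probability $\binom{n}{nq}\prod_ip_i^{nq_i}\le e^{-n\KL(q\|p)}$, because $\binom{n}{nq}\prod_iq_i^{nq_i}\le1$. There are at most $(T+1)^S$ count vectors in total, so with the stated probability $\KL(\hat p\|p)\le x/n$ for all $n\le T$. By Jensen's inequality, summing over the support of $\hat p$,
\[
 \hE_{s,a}\log w(s')-\KL(\hat p\|p)=\sum_i\hat p_i\log\frac{p_iw(i)}{\hat p_i}\le\log\E_{s,a}w(s').\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

We first recall \osp\ \cite[Algorithms~1 and~2]{ortner}. At the start $t$ of each phase it builds a \emph{sample path} for every policy $\pi$. From some initial state, the path repeatedly follows the earliest observation of the current pair $(s,\pi(s))$ that it has not yet used, and it stops when no such observation has been collected. If the path has length $n$ and mean reward $\hat\rho_\pi$, the index of $\pi$ is
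\begin{equation}\label{eq:osp}
 \hat\rho_\pi+\sqrt{8\tm\log(8tT/\delta)/n},
\end{equation}
or $\infty$ if $n=0$. A policy of largest index is then played for $\max\{n,\sqrt{T/(SA)}\}$ steps.

Our algorithm \obf\ (Algorithm~\ref{alg}) also plays a policy of largest index in each phase. It differs in attaching bonuses and phase lengths to state-action pairs. Given an upper bound $\tau$ on $\tm$, put
\[
 L:=\log\frac{8T^2}{\delta},\qquad \ell:=\log\frac{4SA}{\delta},\qquad
 \eta:=\frac L3\sqrt{\frac{SA}{\tau T}},\qquad b(n):=2\tau\eta+\frac{\ell}{\eta n}.
\]
Let $n(s,a)$ be the number of observations of $(s,a)$ so far, and let $\hE_{s,a}$ average over them. The index of $\pi$ is
\begin{equation}\label{eq:index}
 \tilde\rho_\pi:=\max_{\|v\|\le1.1\tau}\ \min_s\Big\{\hE_{s,\pi(s)}\big[r+v(s')-v(s)\big]+b\big(n(s,\pi(s))\big)\Big\},
\end{equation}
where the term in braces is $\infty$ for an unvisited pair. This is the usual linear program for the average reward of $\pi$ in the empirical MDP, with bonus $b$ and a bound on the bias $v$.

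\begin{algorithm}[ht]
\caption{Optimistic Bias Function (\obf)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta$, $T$, and $\tau\ge\tm$
\FOR{phases $k=1,2,\ldots$, until $T$ steps have been taken}
\STATE Let $\pi_k$ maximize \eqref{eq:index}, and let $v_k$ attain the maximum in $\tilde\rho_{\pi_k}$.
\STATE Play $\pi_k$ until a step raises some count $n(s,a)$ to one of $1,2,4,8,\ldots$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\begin{theorem}\label{thm}
Consider a uniformly ergodic MDP, let $\tau\ge\tm$, and suppose that $T\ge S^3A\,\tau\big(152\log\frac{8T^2}{\delta}\big)^2$. Then with probability at least $1-\delta$, \obf\ has regret
\[
 R_T\le4\log\big(\tfrac{8T^2}{\delta}\big)\sqrt{\tau SAT}.
\]
\end{theorem}

Taking $\tau=\tm$ gives \eqref{eq:claim}, since $\tm\ge1\ge\mu_{\min}$. The next result shows that \osp\ cannot take the place of \obf.

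\begin{theorem}\label{thm:osp}
There is a constant $c_0>0$ with the following property. Fix $\delta$. For each even $S$ there is a uniformly ergodic MDP with $S$ states, $A=2$, $\tm=1$, and $\mu_{\min}=1/S$, such that \osp\ with horizon $T=2S^{11}$ satisfies
\[
 \mathbb P\big\{R_T\ge c_0S\sqrt T\big\}\to1\qquad\text{as }S\to\infty .
\]
This holds however ties are broken and however the initial states of the sample paths are chosen.
\end{theorem}

For these MDPs the threshold in \eqref{eq:claim} is $O(S^7\log^2S)$ and the claimed bound is $O(\sqrt{ST}\log S)$. So Theorem~1 of \cite{ortner} fails for large $S$.

The error in \cite{ortner} is a selection effect. Lemma~5 there applies a deviation bound for a fixed policy conditionally on that policy being chosen, and equation~(5) there identifies the mean reward earned in a phase with the estimate on which the choice was based. But the best of $A^S$ estimates from paths of length $n$ can be too large by order $\sqrt{S/n}$. A related conditioning problem in another paper is discussed in \cite[Appendix~A]{ebf}.

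\subsection{Proof of Theorem~\ref{thm}}

The condition on $T$ gives $\eta\tau\le\frac1{456}$. For every pair, apply Corollary~\ref{cor} with $f=h$, $B=\tau$, and $\theta=\pm\eta$, and apply Lemma~\ref{lem:types} with $x=SL$. Since $(T+1)^Se^{-SL}\le\frac{\delta}{4T}\le e^{-\ell}$, the event $\mathcal G$ that all these bounds hold has probability at least $1-3SAe^{-\ell}=1-\frac34\delta$.

Recall that $Dh\le0$, with equality for the actions of $\pi^*$. So on $\mathcal G$, whenever the pair in question has $n\ge1$ observations,
\begin{align}
 \hD h_{-\eta}(s,\pi^*(s))&\ge-b(n),\label{eq:lower}\\
 \hD h_{\eta}(s,a)&\le\frac{Dh(s,a)}{1+\eta\tau}+b(n).\label{eq:upper}
\end{align}

\subsubsection{The index is optimistic}

As $\|h_{-\eta}\|\le1.1\tau$, we may take $v=h_{-\eta}$ in \eqref{eq:index}. Then \eqref{eq:lower} gives $\tilde\rho_{\pi_k}\ge\tilde\rho_{\pi^*}\ge\rho^*$. Thus on $\mathcal G$, if $(s,\pi_k(s))$ has $n\ge1$ observations at the start of phase $k$,
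\begin{equation}\label{eq:opt}
 \hD v_k(s,\pi_k(s))\ge-b(n).
\end{equation}

\subsubsection{From empirical to true drift}

We now convert \eqref{eq:opt} into an inequality for the true MDP. A distortion by a constant factor is affordable here. For this reason the factor $S$ from Lemma~\ref{lem:types} only enters a lower order term. Put
\[
 \kappa:=44\tau,\qquad \beta(n):=2b(n)+\frac{\kappa SL}{n}.
\]

\begin{lemma}\label{lem:true}
For each phase $k$ there is a function $f^k$, determined at the start of the phase and always satisfying $\|f^k\|\le4\tau$, such that on $\mathcal G$, for all $s$,
\[
 Df^k(s,\pi_k(s))\ge-1.11\,\beta(\max\{n,1\}),
\]
where $n$ is the count of $(s,\pi_k(s))$ at the start of the phase.
\end{lemma}
\begin{proof}
Let $u:=v_k-h_\eta$, so that $\spn(u)\le4.4\tau=\kappa/10$, and set
\[
 w:=\kappa(1+\eta\tau)\,e^{(u-\min u)/\kappa},\qquad f^k:=h+w-47\tau .
\]
Then $1+\eta\tau\le w/\kappa\le1.11$. In particular $44\tau\le w\le49\tau$, and $\|f^k\|\le4\tau$.

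Let $a=\pi_k(s)$. If $n=0$, the claim follows from $Df^k\ge-9\tau$ and $\beta(1)\ge\kappa$. Otherwise, subtracting \eqref{eq:upper} from \eqref{eq:opt} gives
\[
 \hE_{s,a}u(s')-u(s)\ge\frac{-Dh(s,a)}{1+\eta\tau}-2b(n).
\]
On the other hand, by Lemma~\ref{lem:types} and $\log z\le z-1$,
\[
 \hE_{s,a}u(s')-u(s)=\kappa\,\hE_{s,a}\log\frac{w(s')}{w(s)}
 \le\kappa\,\frac{\E_{s,a}w(s')-w(s)}{w(s)}+\frac{\kappa SL}{n}.
\]
Combining the two, and using $-Dh\ge0$ and the bounds on $w/\kappa$, we get
\[
 \E_{s,a}w(s')-w(s)\ge\frac{w(s)}{\kappa}\Big(\frac{-Dh(s,a)}{1+\eta\tau}-\beta(n)\Big)\ge-Dh(s,a)-1.11\,\beta(n).
\]
Adding $Dh(s,a)$ to both sides proves the claim.
\end{proof}

\subsubsection{Counting phases and bonuses}

Let $n_t$ be the count of $(s_t,a_t)$ at the start of the phase containing step $t$, or $1$ if that count is zero. Put $M:=SA\log_2\frac{5T}{SA}$.

\begin{lemma}\label{lem:count}
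There are at most $M$ phases, and $\sum_{t=1}^T1/n_t\le M$.
\end{lemma}
\begin{proof}
Group the visits to each pair into blocks $\{1\},\{2\},\{3,4\},\{5,\ldots,8\},\ldots$ A pair with $N$ visits begins at most $\log_2(1+4N)$ blocks. By concavity, at most $SA\log_2(1+\frac{4T}{SA})\le M$ blocks are begun in total. A phase ends exactly when a block is completed or $t=T$, so the last steps of different phases lie in different blocks. For the same reason, $n_t$ is at least the size of the block containing step $t$. Hence each block contributes at most $1$ to the sum.
\end{proof}

\subsubsection{Summing up the regret}

Let $B:=4\tau$ and $\theta:=-\eta/8$. With $k=k(t)$ the phase of step $t$, put
\[
 X_t:=\theta\Big[r_t-\rho^*+f^k_\theta(s_{t+1})-f^k_\theta(s_t)-\frac{Df^k(s_t,a_t)}{1+\theta f^k(s_t)}\Big]-2B\theta^2 .
\]
By Lemma~\ref{lem:exp}, $e^{X_t}$ has mean at most $1$ given the past, whether or not $\mathcal G$ holds. By Markov's inequality, $\sum_tX_t\le\ell$ with probability at least $1-e^{-\ell}\ge1-\frac\delta4$. After division by $|\theta|$ this reads
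\[
 R_T\le\sum_t\big(f^k_\theta(s_{t+1})-f^k_\theta(s_t)\big)+\sum_t\frac{-Df^k(s_t,a_t)}{1+\theta f^k(s_t)}+\tau\eta T+\frac{8\ell}{\eta}.
\]
The first sum telescopes to at most $2.2B\le9\tau$ in each phase. On $\mathcal G$, the terms of the second sum are at most $\frac98\beta(n_t)$, by Lemma~\ref{lem:true} and $|\theta|B\le\frac1{912}$. So by Lemma~\ref{lem:count}, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
 R_T\le9\tau M+\frac98\Big(4\tau\eta T+\frac{2\ell M}{\eta}+44\tau SLM\Big)+\tau\eta T+\frac{8\ell}{\eta}.
\end{equation}

This is $O(L\sqrt{\tau SAT}+\tau S^2AL^2)$, and only the constant remains to be checked. The condition on $T$ gives $T\ge152^2$, hence $L\ge20$, hence $T/(SA)\ge10^6$. Therefore $L\ge27$ and $16\le M\le SAL$. Further, $\ell+2\log\frac{5T}{SA}\le L+\log12.5\le1.1L$, so the inequality $8xy\le(x+2y)^2$ gives
\[
 \ell M\le\frac{(1.1L)^2}{8\log2}\,SA\le\frac29SAL^2 .
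\]
Put $Q:=L\sqrt{\tau SAT}$. By the choice of $\eta$ we have $\tau\eta T=\frac13Q$ and $\ell M/\eta\le\frac23Q$. By the condition on $T$ we have $\tau SLM\le\tau S^2AL^2\le\frac1{152}Q$. Thus \eqref{eq:final} yields
\[
 R_T\le\frac{11}2\tau\eta T+\frac{11}4\,\frac{\ell M}{\eta}+50\,\tau SLM
 \le\Big(\frac{11}6+\frac{11}6+\frac{50}{152}\Big)Q\le4Q,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:osp}}

The actions are $0$ and $1$. The next state is always uniform on $\S$ and independent of the reward, so $\tm=1$ and $\mu_{\min}=1/S$. Action $0$ always pays $\frac12$. In $S/2$ \emph{coin states}, action $1$ pays $0$ or $1$ with equal probability. In the other $S/2$ \emph{trap states} it pays $\frac12-g$, where $g:=S^2/\sqrt T$. Thus $\rho^*=\frac12$.

The idea is that a policy using a trap can make up for it on its sample path by selecting the lucky coins. All asymptotic notation refers to $S\to\infty$, and we assume that $S$ is large.

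\subsubsection{Typical behavior of the samples}

For each policy and initial state, the observations drawn in advance define an infinite path, and the paths of \osp\ are initial segments of these. On each of these $S2^S$ paths, and on the actual trajectory, the states after the first are i.i.d.\ uniform. For a coin state $s$, let $Z_s(m)$ be the sum of the first $m$ rewards of $(s,1)$ minus $m/2$. For an absolute constant $c>0$, the following hold simultaneously with probability tending to $1$.
\begin{itemize}
\item[(a)] Within the first $T$ steps of any of the paths or of the trajectory, any $n$ consecutive steps visit each state a number of times that is within $2\sqrt{Sn}$ of $n/S$.
\item[(b)] For all $n\le T$, the first $n$ rewards on any of the paths sum to at most $n/2+\sqrt{Sn}$.
\item[(c)] $|Z_s(m)-Z_s(m')|\le\sqrt{2|m-m'|\log T}$ for all coin states $s$ and all $0\le m,m'\le T$.
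\item[(d)] For each $1\le m\le T$, at least $cS$ coin states have $Z_s(m)\ge\sqrt m/2$.
\item[(e)] $R_T\ge gN-\sqrt{T\log T}$, where $N$ is the number of times action $1$ is played in a trap state.
\end{itemize}
Indeed, by Hoeffding's inequality each instance of (a) or (b) fails with probability at most $2e^{-2S}$ (the initial state shifts a mean count by at most $1$), and there are $2^SS^{O(1)}$ instances. Each of the $O(ST^2)$ instances of (c) fails with probability at most $2T^{-4}$. The probability that $Z_s(m)\ge\sqrt m/2$ is positive for each $m$ and has a positive limit by the central limit theorem. So it is at least some $p>0$, and by Hoeffding's inequality (d) with $c=p/4$ fails with probability at most $Te^{-p^2S/4}$. Finally, (e) follows from the Azuma--Hoeffding inequality. We assume (a)--(e) from now on.

\subsubsection{At some time all indices are small}

Let $n_0:=T/(20S)$. We claim that in some phase the chosen policy has a path longer than $n_0$. Suppose not. Then no phase is longer than $n_0$, since the minimum phase length is $\sqrt{T/(2S)}=S^5\le n_0$.

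Assign each phase to the pair at which the path of its policy stops. The path has used all observations of this pair, so by (a) the pair has at most $2n_0/S$ observations when the phase starts. Again by (a), a completed phase of length $n\ge S^5$ adds at least $n/(2S)$ observations of its pair. So the phases assigned to a given pair have total length at most $4n_0$ without the last of them, and at most $5n_0$ with it. Summing over the $2S$ pairs gives $T\le10Sn_0=T/2$, a contradiction.

Consider the start of a phase as in the claim. The chosen policy has the largest index \eqref{eq:osp}, so by (b) every policy has index at most
\begin{equation}\label{eq:small}
 \frac12+\sqrt{\frac S{n_0}}+\sqrt{\frac{8L}{n_0}}\le\frac12+\frac{5S}{\sqrt T}.
\end{equation}

\subsubsection{Small indices force many visits to every pair}

At this time, let $(s_0,a_0)$ be a pair with the fewest observations, say $m$. If $m\ge S^4$, let $G$ be the set of coin states $s\ne s_0$ with $Z_s(m)\ge\sqrt m/2$. Otherwise let $G$ be empty. Consider the policy $\pi$ that plays $a_0$ in $s_0$, action $1$ in $G$, and action $0$ elsewhere.

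Let its path have length $n$ and use $m_s$ observations in state $s$. By \eqref{eq:small}, $n\ge1$. We have $m_{s_0}\le m$, while $m_s\ge m$ for the state where the path stops. So (a) gives
\begin{equation}\label{eq:counts}
 |m-n/S|\le2\sqrt{Sn}\qquad\text{and}\qquad|m_s-m|\le4\sqrt{Sn}\quad\text{for all }s.
\end{equation}
By (c), the rewards at $s_0$ sum to at least $m_{s_0}/2-gm_{s_0}-\sqrt{2n\log T}$. The bonus in \eqref{eq:osp} is at least $\sqrt{8\log(T)/n}$. Applying \eqref{eq:small} to $\pi$ therefore yields
\begin{equation}\label{eq:compare}
 \frac{5S}{\sqrt T}\ge\frac1n\sum_{s\in G}Z_s(m_s)-\frac{gm_{s_0}}n+\sqrt{\frac{2\log T}n}.
\end{equation}

If $m<S^4$, then $n=O(S^5)$ by \eqref{eq:counts}. As $G$ is empty and $g=O(S^{-7/2})$, the right side of \eqref{eq:compare} is $\Omega(S^{-5/2})$. This is impossible, because the left side is $O(S^{-9/2})$.

Hence $m\ge S^4$. Now \eqref{eq:counts} gives $n=\Omega(S^5)$, and then $n=(1+o(1))Sm$ and $|m_s-m|=O(m/S)$. By (c), $Z_s(m_s)\ge\sqrt m/4$ for $s\in G$, and by (d), $|G|\ge cS-1$. Since $gm_{s_0}/n\le2g/S=2S/\sqrt T$, inequality \eqref{eq:compare} implies
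\[
 \frac{7S}{\sqrt T}\ge\frac{c}{5\sqrt m},\qquad\text{that is,}\qquad m\ge\Big(\frac c{35}\Big)^2\frac T{S^2}.
\]
Action $1$ has been played at least $m$ times in each trap state. So by (e),
\[
 R_T\ge\frac{gSm}2-\sqrt{T\log T}\ge\frac12\Big(\frac c{35}\Big)^2S\sqrt T-\sqrt{T\log T},
\]
and the theorem follows because $\log T=O(\log S)$. \qed

\section{Discussion and Conclusion}

The guarantee \eqref{eq:claim} is achievable with its stated constant, although not by \osp. The proof of Theorem~\ref{thm} uses ergodicity only to obtain a solution of \eqref{eq:bellman} with $\|h\|\le\tau$. It therefore applies unchanged, for any $\tau\ge1$, to every MDP whose optimality equation has a solution of span at most $2\tau$. In particular, by the proof of Lemma~\ref{lem:bias}, it is enough that $\tau$ bounds the mixing time of $\pi^*$. Span-dependent bounds of this order were already known \cite{ebf,pmevi,focus}, so the gain lies in the length of the argument and its explicit constant.

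Two limitations are shared with \osp: the algorithm needs $T$ and $\tau$ as inputs, and as stated it searches over all policies. Efficient algorithms that need no bound on the span are given in \cite{pmevi,focus}. It would be interesting to know whether Lemma~\ref{lem:exp} shortens their analyses as well.

\end{document}
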